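# How Strict Are the Distribution Free Symmetrization Inequalities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X,Y$ be i.i.d. real random variables, $p=\mathbb P(|X-Y|\le a)$, $q=\mathbb P(|X+Y|\le b)$ and $m=\lceil 2b/a\rceil\ge2$. It is known that $q<mp$ and that $m$ cannot be lowered. We prove that
$$m^2/q^2-1/p^2>4\pi^2(m^2-1)/81,$$
and that the right side is best possible for all such $a,b$. The Alon–Yuster inequality for differences is sharpened in the same way. For $a<b\le 2a$ we determine all possible pairs $(\mathbb P(|X-Y|\le a),\mathbb P(|X-Y|\le b))$. For sums of vectors in $(\mathbb R^d,\|\cdot\|_\infty)$ with arbitrarily dependent entries, we obtain a remainder of optimal order for each fixed $d$.

## 1 Introduction

Symmetrization allows one to estimate a small ball probability of a sum by that of a difference, with no assumption on the distribution. Let $X,Y$ be independent and identically distributed (i.i.d.) real random variables. In their work on level crossings of random walks, Siegmund-Schultze and von Weizsäcker (2007) proved the case $a=b$ of
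$$\mathbb P(|X+Y|\le b)<\lceil 2b/a\rceil\cdot\mathbb P(|X-Y|\le a),\qquad b>a/2>0. \tag{1}$$
The general case is due to Dong, Li and Li (2015). Its companion for differences is the inequality of Alon and Yuster (1995),
$$\mathbb P(|X-Y|\le b)<(2\lceil b/a\rceil-1)\cdot\mathbb P(|X-Y|\le a),\qquad b>a>0, \tag{2}$$
whose case $b=2a$ is called the 123 theorem. Li and Madiman (2019) extended the non-strict versions to abelian groups, with packing numbers as constants.

Both inequalities are strict, although their constants are optimal. Dong, Li and Li give a separate argument for the strictness of (1), which is not covered by their Banach space theorem. That argument is by contradiction and does not estimate the gap. In this note we ask how large the gap must be in terms of the probabilities themselves. We know of no earlier remainder term for (1) or (2).

Throughout, $a,b>0$ and $1/0=\infty$. We write $\|\cdot\|_\infty$ for the maximum norm on $\mathbb R^d$, and
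$$p=\mathbb P(\|X-Y\|_\infty\le a),$$
which is always positive.

**Theorem 1.** *Let $X,Y$ be i.i.d. real random variables. Suppose that either*

(i) *$b>a/2$, $\ m=\lceil 2b/a\rceil$ and $q=\mathbb P(|X+Y|\le b)$, or*

(ii) *$b>a$, $\ m=2\lceil b/a\rceil-1$ and $q=\mathbb P(|X-Y|\le b)$.*

*Then*
$$\frac{m^2}{q^2}-\frac1{p^2}>\frac{4\pi^2}{81}\,(m^2-1). \tag{3}$$
*In both cases, and for all such $a,b$, the right side is the infimum of the left side over all distributions.*

Inequalities (1) and (2) say that the left side of (3) is positive. In the two classical cases, (3) reads
$$\mathbb P(|X+Y|\le a)<\frac{2p}{\sqrt{1+4\pi^2p^2/27}},\qquad \mathbb P(|X-Y|\le 2a)<\frac{3p}{\sqrt{1+32\pi^2p^2/81}}.$$

The constant in (3) is the product of $(m^2-1)/12$, the variance of the uniform law on $m$ consecutive integers, and $16\pi^2/27$. The latter is the sharp constant of Carlen and Loss (1993) in Nash's inequality $\|f'\|_2^2\|f\|_1^4\ge\frac{16\pi^2}{27}\|f\|_2^6$ on the line. Our near-extremal laws are discretizations of their optimizer $1+\cos x$, but the proof does not use their theorem. A related continuous problem, that of bounding an averaged autocorrelation by $\|f\|_1\|f\|_2$, was studied by Barnard and Steinerberger (2020) and by de Dios Pont and Madrid (2021).

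**Corollary 1.** *Let $X,Y$ be i.i.d. in $\mathbb R^d$ with independent entries. Define $m,q$ as in* (i) *or* (ii)*, with $\|\cdot\|_\infty$ in place of $|\cdot|$. Then*
$$m^2q^{-2/d}-p^{-2/d}>\frac{4\pi^2}{81}(m^2-1),$$
*and the right side is best possible for every $d$.*

For the 123 theorem the question can be answered at every value of $p$. For real $\xi\ge3$ and $0<p\le1$, put
$$W(\xi)=\lfloor\xi\rfloor+\frac{\tan\big(\pi(\xi-\lfloor\xi\rfloor)/\xi\big)}{\tan(\pi/\xi)},\qquad 
\Phi(p)=\inf_{\xi\ge3}\left\{\Big(1+2\cos\frac{2\pi}\xi\Big)p+\frac{2-2\cos(2\pi/\xi)}{W(\xi)}\right\}.$$

**Theorem 2.** *Let $a<b\le2a$. There exist i.i.d. real random variables $X,Y$ with $\mathbb P(|X-Y|\le a)=p$ and $\mathbb P(|X-Y|\le b)=q$ if and only if $0<p\le1$ and $p\le q\le\Phi(p)$.*

For example, $\Phi(p)=1$ on $[1/2,1]$ and $\Phi(p)=p+1/2$ on $[3/8,1/2]$.

In $\mathbb R^d$, the results of Dong, Li and Li and of Li and Madiman give $\mathbb P(\|X+Y\|_\infty\le b)\le\lceil 2b/a\rceil^d\,p$. Dong, Li and Li obtain strict inequality when the entries are independent. We remove that assumption and find the order of the gap.

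**Theorem 3.** *Let $d\ge2$, $b>a/2$ and $m=\lceil2b/a\rceil$. For any i.i.d. random vectors $X,Y$ in $\mathbb R^d$, the probability $q=\mathbb P(\|X+Y\|_\infty\le b)$ satisfies*
$$m^2q^{-2/d}-p^{-2/d}\ge c_d\,m^2,\qquad c_d=\frac1{1024\,d\cdot81^{d}}. \tag{4}$$

By the sharpness of Corollary 1, the order $m^2$ in (4) is optimal. For fixed $d$ and $m$, the smallest possible gap $m^dp-q$ has order $p^{1+2/d}$: (4) gives the lower bound, and the laws of Section 2.3 attain this order along a sequence $p\to0$. We do not determine the best value of $c_d$.

Theorem 3 is stated only for sums because, with dependent entries, even the constant $(2\lceil b/a\rceil-1)^d$ fails for differences. For $a=1$ and $b=2$, uniform laws on large square pieces of the lattice $\{1.1\,(i+j/2,\,j):i,j\in\mathbb Z\}$ have ratio tending to $11>9$.

## 2 Proof of Theorem 1

Call a finite subset of $\mathbb R^d$ *separated* if its points have mutual $\|\cdot\|_\infty$-distances greater than $a$. Call a law separated if it is carried by such a set. Write $p(\mu)=(\mu\otimes\mu)\{\|x-y\|_\infty\le a\}$. For a separated law this is the sum of the squared masses.

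The following lemma combines the merging argument of Motzkin and Straus (1965) with the sampling argument that is standard in this subject; see Li and Madiman (2019).

**Lemma 1.** *Let $\kappa,\gamma\in\mathbb R$. Each of the following inequalities holds for all laws on $\mathbb R^d$ if it holds for all separated laws:*
$$(\mu\otimes\nu)\{\|x+y\|_\infty\le b\}\le\kappa\,\frac{p(\mu)+p(\nu)}2+\gamma, \tag{5}$$
$$(\mu\otimes\mu)\{\|x-y\|_\infty\le b\}\le\kappa\, p(\mu)+\gamma\qquad(\text{where } b\ge a). \tag{6}$$

*Proof.* First let the laws have finite support. Suppose that $x\ne x'$ are atoms of $\mu$ with $\|x-x'\|_\infty\le a$, and replace $\mu$ by $\mu+t(\delta_x-\delta_{x'})$. The coefficient of $t^2$ in $p(\mu)$ is $1+1-2=0$, and the same is true for the left side of (6). Hence both sides of (5) and (6) are affine in $t$.

We can therefore remove one of the two atoms without decreasing the left side minus the right side. Repeating this for $\mu$ and $\nu$ leads to separated laws, so the inequality holds for finitely supported laws.

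For general laws, apply it to the empirical measures of independent samples of size $n$, take expectations, and let $n\to\infty$. The diagonal terms contribute $O(1/n)$. ∎

### 2.1 A family of linear inequalities

Fix an integer $m\ge2$. For integers $N>m$, set
$$\lambda_N=\frac{\sin(\pi m/N)}{m\sin(\pi/N)}\in(0,1).$$

**Lemma 2.** *For $1\le k\le N-1$ we have $\left|\dfrac{\sin(\pi km/N)}{m\sin(\pi k/N)}\right|\le\lambda_N$. Moreover,*
$$\frac1{\lambda_N}-1\ge\frac{\pi^2}6\cdot\frac{m^2-1}{N^2-m^2}. \tag{7}$$

*Proof.* The first assertion, multiplied by $m$, is unchanged under $k\mapsto N-k$ and under $m\mapsto N-m$. So we may assume $1\le k,m\le N/2$. Put $\sigma(t)=\sin\min(t,\pi/2)$. Since $t\cot t$ decreases to $0$ on $(0,\pi/2]$, the function $v\mapsto\log\sigma(e^v)$ is concave. With $t=\pi/N$, this gives
$$|\sin kmt|\sin t\le\sigma(kmt)\sigma(t)\le\sigma(kt)\sigma(mt)=\sin kt\,\sin mt.$$

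For (7), put $s=N^{-2}$ and $\beta_k=(m^2-1)s/(k^2-m^2s)$. Euler's product for the sine gives
$$\frac1{\lambda_N}-1=\prod_{k\ge1}(1+\beta_k)-1=\sum_{k\ge1}\beta_k\prod_{j<k}(1+\beta_j).$$
It suffices to show that the $k$-th term is at least $\beta_1/k^2$. This is clear for $k=1$. For $k\ge2$, the ratio of that term to $\beta_1/k^2$ is
$$\frac{1-s}{1-m^2s/k^2}\prod_{2\le j<k}(1+\beta_j)\ \ge\ \frac{1-s}{(1-4s/k^2)\prod_{2\le j<k}(1-3s/j^2)}.$$
The last denominator equals $1-s$ for $k=2$. For $k\ge3$ it is at most $(1-3s/4)(1-s/3)$, which is at most $1-s$ because $s\le1/9$. ∎

Let $J_s=\{i\in\mathbb Z:-s/2<i\le s/2\}$. The next lemma extends the discrete rearrangement inequality of Hardy, Littlewood and Pólya (1934, Chapter X) to separated sets. The proof uses the chain argument familiar from Littlewood–Offord theory; compare Leader and Radcliffe (1994) and Juškevičius (2022).

**Lemma 3.** *Let $2b\le ma$, and let $f,g\ge0$ be functions on separated sets $A,B\subset\mathbb R$. They have rearrangements $f^*,g^*$ on $\mathbb Z$, whose supports are intervals, such that*
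$$\sum_{|x+y|\le b}f(x)g(y)\le\sum_{i+j\in J_m}f^*(i)g^*(j). \tag{8}$$

*Proof.* Consider subsets $\{x_1<\dots<x_s\}\subseteq A$ and $\{y_1>\dots>y_t\}\subseteq B$. Split the pairs $(i,j)$ into the hooks $\{\min(i,j)=k\}$. The $k$-th hook has $s+t+1-2k$ elements. Along it, from $(k,t)$ through $(k,k)$ to $(s,k)$, the sum $x_i+y_j$ increases by more than $a$ at each step. So at most $m$ of its sums lie in $[-b,b]$. The number of pairs with $|x_i+y_j|\le b$ is therefore at most
$$\sum_{k=1}^{\min(s,t)}\min(m,\,s+t+1-2k). \tag{9}$$

Define $f^*$ by placing the values of $f$ in decreasing order at $0,1,-1,2,-2,\dots$. Its superlevel sets are then sets $J_s$. Define $g^*$ in the same way if $m$ is even, and by the reflected order if $m$ is odd.

For two superlevel sets of $f^*$ and $g^*$, of sizes $s$ and $t$, the sums along each hook form an interval of integers. Its centre is within $1/2$ of the centre of $J_m$, so one of these two intervals contains the other. Hence the number of pairs with $i+j\in J_m$ equals (9). Integrating over the levels of $f$ and $g$ proves (8). ∎

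**Proposition 1.** *In both cases of Theorem 1, and for every integer $N>m$,*
$$\frac qm\le\lambda_N\,p+\frac{1-\lambda_N}N. \tag{10}$$

*Proof.* Write $\lambda=\lambda_N$ and $\gamma=(1-\lambda)/N$. Let $A,B\subset\mathbb R$ be separated and let $2b\le ma$. We show that all probability vectors $f$ on $A$ and $g$ on $B$ satisfy
$$F(f,g):=\frac1m\sum_{|x+y|\le b}f(x)g(y)-\frac\lambda2\big(\|f\|_2^2+\|g\|_2^2\big)\le\gamma. \tag{11}$$

Suppose not, and let $(f,g)$ maximize $F$. We first bound a support by summing the Lagrange equations, as de Dios Pont and Madrid (2021) do in their continuous problem. There is a number $\gamma_1$ such that
$$\frac1m\sum_{y:\,|x+y|\le b}g(y)-\lambda f(x)=\gamma_1\qquad(x\in\operatorname{supp}f), \tag{12}$$
and there is a corresponding number $\gamma_2$ for $g$. Multiplying these equations by $f$ and $g$ and summing gives $F(f,g)=(\gamma_1+\gamma_2)/2$. By symmetry we may assume $\gamma_1>\gamma$. Each $y$ occurs in (12) for at most $m$ points $x$, so summing (12) gives $\gamma_1|\operatorname{supp}f|\le1-\lambda$. Hence $|\operatorname{supp}f|<N$.

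Put $\varphi(j)=\frac1m\sum_{l\in J_m}f^*(l-j)$. By Lemma 3 and $\sum g^*=1$,
$$F(f,g)-\gamma\le\sum_{j\in\mathbb Z}\Big[g^*(j)(\varphi(j)-\gamma)-\frac\lambda2g^*(j)^2\Big]-\frac\lambda2\|f\|_2^2
\le\frac1{2\lambda}\sum_{j\in\mathbb Z}(\varphi(j)-\gamma)_+^2-\frac\lambda2\|f\|_2^2. \tag{13}$$

Let $\bar f$ and $\bar\varphi$ be the probability vectors on $\mathbb Z/N\mathbb Z$ obtained by summing $f^*$ and $\varphi$ over residue classes. Since $f^*$ is carried by fewer than $N$ consecutive integers, $\|\bar f\|_2=\|f\|_2$. By Lemma 2, each nontrivial Fourier coefficient of $\bar\varphi$ has modulus at most $\lambda$ times that of the corresponding coefficient of $\bar f$. Hence
$$\|\bar\varphi-1/N\|_2^2\le\lambda^2(\|f\|_2^2-1/N).$$
The function $t\mapsto(t-\gamma)_+^2$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Therefore
$$\sum_{j\in\mathbb Z}(\varphi(j)-\gamma)_+^2\le\|\bar\varphi-\gamma\|_2^2=\|\bar\varphi-1/N\|_2^2+\frac{\lambda^2}N\le\lambda^2\|f\|_2^2.$$
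Together with (13), this gives $F(f,g)\le\gamma$, a contradiction. So (11) holds, and Lemma 1 gives case (i).

In case (ii), Lemma 1 allows us to assume that the law of $X$ is separated. Let $k=\lceil b/a\rceil$, and let $I,I'$ be the ranks of $X,Y$ among the atoms. Then $p=\mathbb P(I=I')$, and $|X-Y|\le b$ implies $|I-I'|\le k-1$. Apply (11) to the laws of $I$ and $-I'$, with $b$ replaced by $k-1$ and $a$ replaced by $(2k-2)/(2k-1)$. This gives (10) with $m=2k-1$. ∎

### 2.2 The choice of $N$

We deduce (3) from (10). Assume $q>0$, and put
$$r=\frac qm,\qquad \xi=\frac3{2r},\qquad z=\frac{4\pi^2}{81}(m^2-1)r^2=\frac{\pi^2(m^2-1)}{9\xi^2}.$$
Since $q\le1$, we have $\xi\ge3m/2$ and $0<z<1/2$. Inequality (3) is equivalent to $p/r>(1-z)^{-1/2}$. On this range $\sqrt{1-z}\ge1-0.6z$, so
$$(1-z)^{-1/2}-1=\frac z{1-z+\sqrt{1-z}}\le\frac{z/2}{1-0.8z}. \tag{14}$$

Choose $N=\lfloor\xi+1/3\rfloor$, and write $\delta=\xi-N\in[-1/3,2/3)$ and $\varepsilon=\delta/N$. Then $N>m$, and $r-1/N=r(1-2\varepsilon)/3>0$. By (10) and (7),
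$$\frac pr-1\ge\Big(\frac1{\lambda_N}-1\Big)\frac{1-2\varepsilon}3\ge\frac z2\cdot\frac{(1-2\varepsilon)(1+\varepsilon)^2}{1-m^2/N^2}.$$
In view of (14), it remains to prove
$$(1-2\varepsilon)(1+\varepsilon)^2(1-0.8z)>1-m^2/N^2.$$

We have $(1-2\varepsilon)(1+\varepsilon)^2=1-\varepsilon^2(3+2\varepsilon)$ and $0.8z(1+\varepsilon)^2<0.88(m^2-1)/N^2$. After multiplication by $N^2$, it therefore suffices to check that
$$1+(m^2-1)(0.12+1.76\varepsilon)\ge\delta^2(3+2\varepsilon). \tag{15}$$

1. If $\delta\ge0$, the left side is at least $1.36+5.28\varepsilon$, and the right side is at most $4/3+8\varepsilon/9$.
2. If $\delta<0$, the right side is at most $1/3$, and $N>3m/2$. For $N\ge5$ we have $\varepsilon\ge-1/15$, so the left side is at least $1$. Otherwise $N=4$, $m=2$ and $\varepsilon\ge-1/12$, so the left side is at least $0.92$.

This proves (15), and hence (3).

### 2.3 Example

In both cases of Theorem 1 we have $(m-1)a<2b$. Choose $\rho$ with $a<\rho\le2b/(m-1)$. For a large integer $N$, let $S,S'$ be independent with law
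$$\mathbb P(S=s)=\frac{1+\cos(2\pi s/N)}N,\qquad s\in\Big(\mathbb Z+\frac{m-1}4\Big)\cap\Big[-\frac N2,\frac N2\Big).$$
Take $X=\rho S$ and $Y=\rho S'$. Then $p=\mathbb P(S=S')=3/(2N)$.

Let $T=S+S'$ in case (i) and $T=S-S'$ in case (ii). Since $m$ is odd in case (ii), $T$ takes values in $\mathbb Z+(m-1)/2$ in both cases. For $l$ in this set, orthogonality gives
$$\mathbb P(T-l\in N\mathbb Z)=\frac{2+\cos(2\pi l/N)}{2N}.$$
Summing over the $m$ values with $|l|\le(m-1)/2$ gives $m(2+\lambda_N)/(2N)$. If $T-l$ is a nonzero multiple of $N$ for such an $l$, then $|S|,|S'|\ge N/2-m$, an event of probability $O(N^{-6})$. Hence
$$q\ge\mathbb P\Big(|T|\le\frac{m-1}2\Big)=\frac{m(2+\lambda_N)}{2N}-O(N^{-6}).$$
Since $1-\lambda_N=\pi^2(m^2-1)/(6N^2)+O(N^{-4})$, we obtain
$$\frac{m^2}{q^2}-\frac1{p^2}\le\frac{4N^2}{(2+\lambda_N)^2}-\frac{4N^2}9+O(N^{-3})\longrightarrow\frac{4\pi^2}{81}(m^2-1).$$
This completes the proof of Theorem 1.

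*Proof of Corollary 1.* With independent entries, $p$ and $q$ are the products of the corresponding probabilities $p_i,q_i$ of the entries. Let $C$ be the right side of (3). By Theorem 1 and the superadditivity of the geometric mean,
$$m^2q^{-2/d}=\prod_{i=1}^d(m^2q_i^{-2})^{1/d}>\prod_{i=1}^d(p_i^{-2}+C)^{1/d}\ge p^{-2/d}+C.$$
For sharpness, give every entry the law of the example. For these vectors $p=(3/(2N))^d$ and $1-q/(m^dp)=O(N^{-2})$, so $m^dp-q=O(p^{1+2/d})$. ∎

## 3 Proof of Theorem 2

Fix $\xi\ge3$ and put $\theta=2\pi/\xi$. For finitely supported $h$ on $\mathbb Z$, let
$$(Lh)_j=h_{j-1}+h_{j+1}-2h_j\cos\theta.$$
For integers $k$ with $\xi/2<k\le\xi$, define
$$\psi^k_j=1-\frac{\cos\big(\theta(j-k/2)\big)}{\cos(\theta k/2)}\qquad(0\le j\le k),$$
and $\psi^k_j=0$ elsewhere. Since $\pi/2<\theta k/2\le\pi$, this function is nonnegative. It vanishes at $0$ and $k$, and
$$L\psi^k=2-2\cos\theta\ \text{ on }\{1,\dots,k-1\},\qquad W_k:=\sum_j\psi^k_j=k-\frac{\tan(\pi k/\xi)}{\tan(\pi/\xi)}. \tag{16}$$

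Put $t=\pi/\xi$. If $\xi/2<k\le\xi-1$, then $\pi/2<kt\le\pi-t$, so
$$\tan((k+1)t)-\tan kt=\frac{\sin t}{\cos kt\,\cos((k+1)t)}\ge\tan t.$$
Thus $W_k$ is nonincreasing in $k$, and its least value is $W_{\lfloor\xi\rfloor}=W(\xi)$.

**Claim.** *The maximum of $\langle h,Lh\rangle$ over finitely supported probability vectors $h$ on $\mathbb Z$ is $(2-2\cos\theta)/W(\xi)$.*

*Proof.* By (16), this value is attained at $\psi^{\lfloor\xi\rfloor}/W(\xi)$. Now maximize over the probability vectors on any finite interval of integers containing $\{0,\dots,\lfloor\xi\rfloor\}$. Let $h$ be a maximizer and let $\gamma>0$ be the maximum.

The support of $h$ is an interval. Otherwise it would split into two non-adjacent parts of masses $s$ and $1-s$, giving $\gamma\le(s^2+(1-s)^2)\gamma<\gamma$. Translate the support to $\{1,\dots,k-1\}$. On this set $Lh=\gamma$, and $\langle v,Lv\rangle\le0$ for every $v$ supported there with sum zero.

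Consequently, the restriction of $L$ to this set has exactly one positive eigenvalue. Its eigenvalues are $2\cos(\pi l/k)-2\cos\theta$ for $1\le l\le k-1$. The first gives $k>\xi/2$. The second gives $k\le\xi$ when $k\ge3$, and $k\le \xi$ is trivial when $k=2$. Therefore
$$\gamma W_k=\langle Lh,\psi^k\rangle=\langle h,L\psi^k\rangle=2-2\cos\theta.$$
Since $W_k\ge W(\xi)$, the claim follows. ∎

Let $X$ have a separated law, with masses $h_1,h_2,\dots$ listed in the order of the atoms. Since $b\le2a$,
$$q\le\sum_jh_j^2+2\sum_jh_jh_{j+1}=(1+2\cos\theta)p+\langle h,Lh\rangle.$$
The Claim and Lemma 1 now give $q\le\Phi(p)$ for all laws. The conditions $0<p\le1$ and $p\le q$ are clear.

For the converse we construct a continuous path of maximizers. At an integer $\xi=k\ge3$ we have $W_{k-1}=W_k=k$. The formula defining $\psi^{k-1}_j$ then vanishes also at $j=k$. So $\psi^{k-1}$ and $\psi^k$ both satisfy $L\psi=2-2\cos\theta$ on $\{1,\dots,k-1\}$, and every convex combination of $\psi^{k-1}/k$ and $\psi^k/k$ is a maximizer.

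For $k=3,4,\dots$ in turn, first move along this segment, and then follow $\psi^k/W_k$ as $\xi$ increases from $k$ to $k+1$. The path starts at a point mass, and $\|\psi^k/k\|_2^2=3/(2k)$ at $\xi=k$. Hence every $p\in(0,1]$ equals $\|h\|_2^2$ for some $h$ on the path. For this $h$, the quantity $p+2\sum h_jh_{j+1}$ equals one of the terms in the infimum defining $\Phi(p)$. By the Claim it is at most each of the others, so it equals $\Phi(p)$.

Let $I$ have law $h$, and let $U$ be independent of $I$ and uniform on $[0,(b-a)/4]$. Put $X=\rho I+U$ with $\rho\ge(a+b)/2$, and let $Y$ be an independent copy. Then $\mathbb P(|X-Y|\le a)=p$ for every such $\rho$. The probability $\mathbb P(|X-Y|\le b)$ is continuous in $\rho$. It equals $\Phi(p)$ at $\rho=(a+b)/2$ and equals $p$ for large $\rho$. So it takes every value in $[p,\Phi(p)]$. ∎

## 4 Proof of Theorem 3

Assume $a=1$, and put $M=m^d$. Given separated sets $A,B\subset\mathbb R^d$, form a bipartite graph on their disjoint union by joining $x\in A$ to $y\in B$ when $\|x-y\|_\infty\le m/2$.

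Split $[-m/2,m/2]$ into $m$ unit intervals, the lowest closed and the others open on the left. For each vertex $x$, this splits $x+[-m/2,m/2]^d$ into $M$ *cells*. Each cell contains at most one neighbour of $x$, so all degrees are at most $M$.

For a set $S$ of vertices, let $\deg_Sx$ be the number of neighbours of $x$ in $S$, and put
$$D(S)=\sum_{x\in S}(M-\deg_Sx).$$

### 4.1 An isoperimetric inequality

We use the inequality of Loomis and Whitney (1949): a finite set $T\subset\mathbb Z^d$ satisfies $|T|^{d-1}\le\prod_i|\pi_iT|$, where $\pi_i$ deletes the $i$-th coordinate.

**Lemma 4.** *Let $n\ge M$ be real and $|S|\le n$. Then $D(S)\ge\eta M|S|$, where $\eta=\frac18\,9^{-d}(M/n)^{1/d}$.*

*Proof.* Write $D=D(S)$, $s=|S|\ge1$ and $Q=\lfloor m/2\rfloor^d\ge3^{-d}M$. Tile $\mathbb R^d$ by the boxes $mk+[0,m)^d$, $k\in\mathbb Z^d$. Each box contains at most $2M$ vertices. An *$i$-tube* is the union of all boxes with a given value of $\pi_ik$.

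Let $x$ be a vertex in an $i$-tube $Z$. At least $Q$ of its cells lie in $Z\cap\{y:y_i>x_i\}$. To find them, use the highest $\lfloor m/2\rfloor$ intervals in coordinate $i$. In each other coordinate use the highest or the lowest $\lfloor m/2\rfloor$ intervals, according as $x$ is in the lower or the upper half of its box in that coordinate.

List the vertices of $S\cap Z$ by decreasing $i$-th coordinate. If $x$ is the $j$-th, then at most $j-1$ of these $Q$ cells contain a neighbour of $x$ in $S$. Hence $M-\deg_Sx\ge Q-j+1$. Summing over $j\le\min(|S\cap Z|,Q)$ and over the $i$-tubes gives
$$D\ge\frac Q2\sum_{i\text{-tubes }Z}\min(|S\cap Z|,Q). \tag{17}$$

Call a tube *heavy* if it contains at least $Q$ vertices of $S$. By (17), for each $i$ there are at most $2D/Q^2$ heavy $i$-tubes, and the other $i$-tubes together contain at most $2D/Q$ vertices of $S$. By the Loomis–Whitney inequality, at most $(2D/Q^2)^{d/(d-1)}$ boxes lie in heavy tubes in all $d$ directions. Therefore
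$$s\le\frac{2dD}Q+2M\Big(\frac{2D}{Q^2}\Big)^{d/(d-1)}.$$
One of the two terms on the right is at least $s/2$. So either
$$D\ge\frac{Qs}{4d}\qquad\text{or}\qquad D\ge\frac{Q^2s}{8M}\Big(\frac{4M}s\Big)^{1/d}.$$
Both bounds imply the lemma. ∎

### 4.2 From isoperimetry to the remainder

The remaining steps are standard: Cheeger's argument in the discrete form of Dodziuk (1984), followed by the truncation that turns a Faber–Krahn inequality into a Nash inequality, as in Grigor'yan (1994).

For $u\ge0$ on the vertices, define
$$E(u)=\|u\|_2^2-\frac2M\sum_{\text{edges }xy}u(x)u(y)=\frac1M\Big[\sum_{\text{edges }xy}(u(x)-u(y))^2+\sum_x(M-\deg x)u(x)^2\Big].$$
Suppose that $u$ is supported on at most $n$ vertices, where $n\ge M$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$\begin{aligned}
\eta M\|u\|_2^2&\le\int_0^\infty D(\{u^2>t\})\,dt\\
&=\sum_{\text{edges }xy}|u(x)^2-u(y)^2|+\sum_x(M-\deg x)u(x)^2\\
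&\le\big(ME(u)\big)^{1/2}\big(2M\|u\|_2^2\big)^{1/2}.
\end{aligned}$$
Thus $E(u)\ge\Lambda\|u\|_2^2$, where
$$\Lambda=\frac{\eta^2}2=\frac{81^{-d}}{128}\Big(\frac Mn\Big)^{2/d}.$$

Let $\mu,\nu$ be separated laws. Take $A=\operatorname{supp}\mu$ and $B=-\operatorname{supp}\nu$, and let $h$ assign to each vertex its mass, so that $\|h\|_1=2$. The function $u=(h-2/n)_+$ is supported on at most $n$ vertices. It satisfies $E(u)\le E(h)$, by the second formula for $E$, and $h^2\le u^2+4h/n$. Hence
$$E(h)\ge\Lambda\big(\|h\|_2^2-8/n\big).$$
Since $\|h\|_2^2=p(\mu)+p(\nu)$ and $b\le m/2$, this gives
$$\frac1M(\mu\otimes\nu)\{\|x+y\|_\infty\le b\}\le(1-\Lambda)\frac{p(\mu)+p(\nu)}2+\frac{4\Lambda}n. \tag{18}$$
By Lemma 1, (18) holds for all laws and every real $n\ge M$.

Finally, take $\mu=\nu$ to be the law of $X$, and assume $q>0$. Put $r=q/M$ and choose $n=8/r\ge M$. Then (18) gives
$$\frac rp\le\frac{1-\Lambda}{1-\Lambda/2}\le1-\frac\Lambda2.$$
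Since $d\ge2$, it follows that $(r/p)^{2/d}\le1-\Lambda/d$. Therefore
$$m^2q^{-2/d}-p^{-2/d}=r^{-2/d}\big(1-(r/p)^{2/d}\big)\ge\frac{r^{-2/d}\Lambda}d=\frac{81^{-d}\,8^{-2/d}\,m^2}{128\,d}\ge c_d\,m^2.$$
This proves (4). ∎
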